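# Tight Bounds on the Number of Statistics for Learning a Mixture of Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Six moments determine a mixture of two Gaussians on the line, and Hardt and Price showed that they do so with optimal sample complexity. We ask whether other statistics could do the job in smaller number. We prove that no five measurable functions have expectations that determine the mixture. For $k$ components the minimum is exactly $4k-2$, although the model has only $3k-1$ parameters.

In dimension $d$, a Gaussian has $D=d(d+3)/2$ parameters. We show that the least number of fixed statistics that determine a $k$-mixture stably in total variation lies between $(2k-1)D-2(k-1)d$ and $(2k-1)D+2(k-1)$. For entrywise recovery at a precision independent of $d$, the number is $\Theta(d^{2\lfloor\log_2k\rfloor+2})$. In particular, removing the adaptive step from the Hardt–Price dimension reduction necessarily raises the count from $d^2$ to $d^4$.

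## 1 Introduction

The method of moments replaces a data set by a short list of averages and fits a model to that list. Pearson [Pea94] introduced it to fit a mixture of two Gaussians to measurements of crabs. The model has five parameters, so he computed five moments. Two different mixtures matched them, and he needed a sixth moment to choose between the two.

Kalai, Moitra and Valiant [KMV10] proved that six moments always suffice. Hardt and Price [HP15] proved that six moments achieve the optimal sample complexity, $\Theta(\epsilon^{-12})$. Their lower bound starts from two mixtures that agree on five moments. For $k$ components they use the Borsuk–Ulam theorem to match $3k-2$ moments, one fewer than the number of parameters.

These results leave open whether the sixth average is needed because of the model or only because of the choice of monomials. One could instead average indicators of intervals, sinusoids, or functions designed for the purpose. The question also arises in compressive learning, where the averages are all that is kept of the data. For arbitrary functions, counting parameters gives a lower bound, and general position arguments give an upper bound about twice as large.

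We determine the answer exactly on the line. For stable recovery in $d$ dimensions we determine it up to a factor $1+O(1/d)$, uniformly in $k$. Both answers have the form $(2k-1)D$, of which Pearson's six is the case $k=D=2$.

### 1.1 Problem description

Let $D=d(d+3)/2$. Fix a compact set $\Theta\subset\mathbb R^D$ of parameters $(\mu,\Sigma)$ with $\Sigma\succ0$, and assume that $\Theta$ has nonempty interior. Let $\mathcal M_k$ be the set of mixtures of at most $k$ Gaussians with parameters in $\Theta$. We identify distributions with their densities, and we use freely that distinct Gaussians are linearly independent.

A *statistic* is a measurable function $\varphi:\mathbb R^d\to\mathbb R$ that is integrable under every Gaussian in $\Theta$. A *sketch* of size $m$ is a list $\Phi=(\varphi_1,\dots,\varphi_m)$ of statistics. For a signed density $h$ we write $\Phi(h)=(\int\varphi_jh)_{j\le m}$.

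**Definition 1.1.** A sketch is *identifying* if it is injective on $\mathcal M_k$. It is *stable* if there is a constant $K$ such that
$$\mathrm{TV}(F,G)\le K\,\|\Phi(F)-\Phi(G)\|_2\qquad\text{for all }F,G\in\mathcal M_k .$$

**Why stability?** Statistics of bounded variance can be estimated from $n$ samples to accuracy $\tau=O(n^{-1/2})$. If the sketch is stable, every mixture that fits the estimates is within $O(n^{-1/2})$ of the truth in total variation. As in the deterministic recovery theorems of [HP15], we regard an estimator as receiving $\Phi(F)$ with an arbitrary error of size at most $\tau$. Constants in Sections 2 and 3 may depend on $k$, $d$, $\Theta$ and the sketch.

### 1.2 Main results

**One dimension.** We begin with Pearson's case.

**Corollary 1.2.** *Let $d=1$ and $k=2$. No sketch of size five is identifying. In particular, no partition of the line into six measurable cells is identifying. Every partition into seven intervals of positive length is stable.*

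This is a special case of the following theorem.

**Theorem 1.3.** *Let $d=1$ and $k\ge1$. No sketch of size $4k-3$ is identifying. The first $4k-2$ moments form a stable sketch, and so do the values of the distribution function at any $4k-2$ distinct points.*

We prove more. *Every* pair of mixtures that agree on $4k-3$ moments can be turned into a pair that agree exactly on *any* $4k-3$ given statistics. It suffices to perturb the pair slightly, shrink it, and add Gaussian noise (Theorem 2.2). The hard instance of [HP15] is therefore hard for every choice of five statistics.

**Arbitrary dimension.** Let
$$m_0=(2k-1)D-2(k-1)d .$$

**Theorem 1.4.** *Let $k,d\ge1$.*

1. *No sketch of size less than $m_0$ is stable. Given such a sketch to accuracy $\tau$, every estimator has worst-case total variation error $\Omega(\tau^{2k/(2k+1)})$ as $\tau\to0$.*
2. *There is a stable sketch consisting of $(2k-1)D+2(k-1)$ polynomials of degree at most $4k-2$.*

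Two Gaussians therefore require $(3/2+o(1))d^2$ statistics, although they have $(1+o(1))d^2$ parameters. The hard mixtures in this case have weights $1/4$ and $3/4$, so the bound does not rely on rare components. For random sketches, the same construction rules out identification altogether.

**Corollary 1.5.** *Let $k\ge2$ and $m\le m_0$. Draw $(\omega_j,\beta_j)$, $j\le m$, independently from any density on $\mathbb R^{d+1}$. Almost surely the statistics $\cos(\langle\omega_j,x\rangle+\beta_j)$ are not identifying.*

For $d>1$ we do not rule out a specially chosen sketch of size less than $m_0$ that is identifying but unstable.

**Adaptivity.** These lower bounds depend on the statistics being fixed in advance. Pearson's scheme, with one statistic per parameter and one to break ties, works in general if the last statistic may be chosen afterwards.

**Proposition 1.6.** *There are $k(D+1)-1$ fixed statistics that, together with one more chosen from their exact values, determine every $F\in\mathcal M_k$.*

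On the line this uses $3k$ statistics. By Theorem 1.3, the last one cannot be fixed in advance once $k\ge3$.

**Precision independent of the dimension.** Hardt and Price recover every entry of the means and covariances from a number of samples logarithmic in $d$. They first locate an entry in which the two components differ. They then use that entry to choose $O(d^2)$ marginals, each on at most four coordinates. We show that this first step cannot be avoided.

Let $\mathcal C_{k,d}$ consist of the mixtures of at most $k$ Gaussians whose weights are at least $1/(2k)$ and whose mean and covariance entries lie in $[-1,1]$. Components may be degenerate or repeated. Two mixtures are *$\epsilon$-far* if some component of one differs from each component of the other by at least $\epsilon$ in some entry. A sketch is *$(\epsilon,\tau)$-separating* if each statistic has variance at most $1$ throughout $\mathcal C_{k,d}$, and $\|\Phi(F)-\Phi(G)\|_\infty\ge\tau$ for all $\epsilon$-far $F,G\in\mathcal C_{k,d}$.

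**Theorem 1.7.** *Let $R=2\lfloor\log_2k\rfloor+2$ and $0<\epsilon\le1$. Every $(\epsilon,\tau)$-separating sketch has size at least $\frac{\tau^2}{2}\binom dR$. Conversely, there is $\tau=\tau(k,\epsilon)>0$ such that, for every $d$, some sketch of size $O_k(d^R)$ is $(\epsilon,\tau)$-separating.*

In total variation, a stability constant independent of $d$ costs even more. It requires $\Omega_k(d^{4k-2})$ statistics (Proposition 4.1).

### 1.3 Related work

For consecutive moments, the number $4k-2$ is known. Sufficiency follows from the bound on zeros in [KMV10]; see also [MV10]. Pairs that agree on $4k-3$ moments appear in [GB16]. The recent paper [MWR26] gives such pairs, for every $k\ge2$, in which the distribution of the means and the distribution of the variances both differ. Nguyen, Le, Rinaldo and Ho [NLRH26] show that moments of degree at most $4k-2$ give the parametric $L^2$ rate in any dimension. Lemma 3.1 below is a variant of that fact. As far as we know, the best earlier lower bound for arbitrary statistics was the parameter count.

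Sketches for Gaussian mixtures are studied in [KBGP18], using random Fourier features. For an analytic model with $p$ parameters, $2p+1$ generic measurements suffice for identification [Son02, AGARD23]. Amir et al. [AGARD23] note the resulting gap of a factor two for atomic measures.

A related subject is that of maps sending any $2k$ distinct points to linearly independent vectors. This requirement concerns all signed combinations, so it is stronger than identifying mixtures. Under it, the theorem of Cohen and Handel [CH78] gives $m\ge4k-1-\alpha(k)$ for Gaussians on the line, where $\alpha(k)$ is the number of ones in the binary expansion of $k$. Our upper bound in Theorem 1.4 adapts the local projection idea with which Buczyński, Januszkiewicz, Jelisiejew and Michałek [BJJM19] construct such maps.

Section 4 uses two standard ideas from statistical query lower bounds: parities as an obstacle to non-adaptive queries [KLNRS11], and a hidden non-Gaussian direction [DKS17].

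### 1.4 Proof overview

**Locally, all statistics are moments.** Smoothing by a Gaussian makes every statistic an analytic function of the mean. Near a point where their Wronskian is nonzero, $m$ statistics become the first $m$ moments after a change of basis and a rescaling. We show that every collision of moments is a regular zero of the moment map, so it survives the passage back to the given statistics.

**A linear space of differences.** In higher dimensions we place $2k$ Gaussians along a short curve in parameter space and assign them alternately to two mixtures. The difference of the mixtures approximates a derivative of order $2k-1$ along the curve. Because Gaussians satisfy the heat equation, there is a curve on which this derivative vanishes as a function of $x$. Perturbations of that curve then act linearly, and they produce a linear space of limiting differences of dimension $m_0$. A stable sketch must be injective on this space.

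**Compressing the moments.** For the upper bound, we rescale the data so that all parameters are close to zero. The cone of limiting differences at one point has dimension at most $(2k-1)(D+1)-1$. The kernel of a generic projection to that many dimensions meets the cone only at the origin.

## 2 Lower bounds

Throughout, let
$$N=2k-1,\qquad b_i=(-1)^{N-i}\,2^{1-N}\binom Ni\quad(0\le i\le N).$$
Exactly $k$ of the $b_i$ are positive, and they sum to $1$. The other $k$ sum to $-1$. We write $\mathrm{He}_j$ for the Hermite polynomials, defined by $e^{yz-z^2/2}=\sum_j\mathrm{He}_j(y)z^j/j!$.

### 2.1 Nearby Gaussians combine like their generating functions

Fix $\gamma=\mathcal N(\mu_0,\Sigma_0)$ in the interior of $\Theta$. Choose $\eta>0$ so that $\gamma^*=\mathcal N(\mu_0,(1+\eta)\Sigma_0)$ also has parameters in $\Theta$.

Let $\mathcal Q$ be the $D$-dimensional space of polynomials $q(t)=\langle a,t\rangle+\frac12t^\top Bt$ with $B$ symmetric. For small $q$ put $\gamma_q=\mathcal N(\mu_0+a,\Sigma_0+B)$. For any polynomial $P$ put
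$$[P]=P(-\partial_x)\gamma,\qquad T(P)=\Phi([P]).$$
Since $|[P]|=O(\gamma^*)$, the linear map $T$ is well defined. The Laplace transform of $[P]$ is $P(t)$ times that of $\gamma$, so $[P]\ne0$ whenever $P\neq0$.

**Lemma 2.1.** *Let $c_i$ be finitely many reals, and let $q_i(s)\in\mathcal Q$ depend polynomially on $s$, with $q_i(0)=0$. Write $\sum_ic_ie^{q_i(s)}=\sum_js^jP_j$ as a formal power series in $s$. Then for every $J$, as $s\downarrow0$,*
$$\Big|\sum_ic_i\gamma_{q_i(s)}-\sum_{j<J}s^j[P_j]\Big|\le O(s^J)\,\gamma^* .$$
*The bound is uniform in $x$ and over bounded sets of coefficients. In particular, the error is $O(s^J)$ in $L^1$ and after applying $\Phi$.*

*Proof.* By the heat equation, $\frac{d^j}{d\lambda^j}\gamma_{\lambda q}=q(-\partial_x)^j\gamma_{\lambda q}$. For small $q$ and $0\le\lambda\le1$, its absolute value is
$$O\big(\|q\|^j(1+\|x\|)^{2j}\gamma_{\lambda q}\big)=O(\|q\|^j\gamma^*).$$
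Taylor's theorem gives $\gamma_q=\sum_{j<J}[q^j]/j!+O(\|q\|^J\gamma^*)$. Substitute $q_i(s)=O(s)$ and collect powers of $s$. ∎

### 2.2 Lower bound in one dimension

We use the following result of [KMV10]: a nontrivial linear combination of $\ell$ univariate Gaussians with distinct variances has at most $2\ell-2$ zeros. Strict alternations of sign survive a small perturbation of the variances. Hence

$$\text{any linear combination of $\ell$ univariate Gaussians has at most $2\ell-2$ sign changes.}\tag{1}$$

A nonzero continuous function with at most $j$ sign changes cannot be orthogonal to all polynomials of degree at most $j$, because one of them has the same sign pattern. So if two distinct $k$-mixtures agree on $4k-3$ moments, their difference involves $2k$ distinct Gaussians, all with nonzero coefficients.

**Theorem 2.2.** *Let $\sum_{i=1}^{2k}c_i\,\mathcal N(\mu_i,v_i)$ be the difference of two distinct $k$-mixtures on the line that agree on their first $4k-3$ moments. Let $\Phi$ be any sketch of size $4k-3$. There are $(\mu_0,v_0)\in\Theta$ and parameters $(c_i^s,\mu_i^s,v_i^s)\to(c_i,\mu_i,v_i)$ as $s\downarrow0$ such that, for all small $s>0$,*
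$$\sum_{i=1}^{2k}c_i^s\,\mathcal N(\mu_0+s\mu_i^s,\;v_0+s^2v_i^s)$$
*is the difference of two distinct members of $\mathcal M_k$ with the same sketch.*

*Proof.* Let $m=4k-3$. After discarding redundant statistics and adding monomials, we may assume that $1,\varphi_1,\dots,\varphi_m$ are linearly independent modulo null sets.

*Choice of the base point.* Choose $v_0$ and an open interval $I$ with $I\times\{v_0\}$ in the interior of $\Theta$. For $\mu\in I$ let $f_j(\mu)=\mathbb E_{\mathcal N(\mu,v_0)}\varphi_j$. Up to the factor $e^{-\mu^2/2v_0}$ and constants, this is the two-sided Laplace transform of $\varphi_j(x)e^{-x^2/2v_0}$ at $\mu/v_0$. Hence the $f_j$ are analytic on $I$. By uniqueness of Laplace transforms, $1,f_1,\dots,f_m$ are linearly independent, and therefore so are $f_1',\dots,f_m'$.

The Wronskian of linearly independent analytic functions is not identically zero. We can therefore choose $\mu_0\in I$ at which the matrix $(f_j^{(l)}(\mu_0))_{1\le j,l\le m}$ is invertible. With $\gamma=\mathcal N(\mu_0,v_0)$, its entries are $T_j(t^l)$. After an invertible linear change of the statistics,
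$$T_j(t^l)=\delta_{jl}\qquad(1\le j,l\le m).\tag{2}$$

*Rescaling.* Let $w=(c_i',\mu_i',v_i')_{i\le2k}$ range over the space defined by $\sum_ic_i'=0$, and let $w_0$ be the point given in the theorem. Put $q_i(t)=\mu_i't+v_i't^2/2$, and define $\Psi_l(w)$ by
$$\sum_ic_i'e^{q_i(t)}=\sum_{l\ge1}\Psi_l(w)\,t^l .$$
Then $l!\,\Psi_l(w)$ is the $l$-th moment of the signed mixture $w$. So $\Psi=(\Psi_1,\dots,\Psi_m)$ vanishes at $w_0$.

Let $h_{s,w}=\sum_ic_i'\gamma_{q_i(st)}$. Lemma 2.1 and (2) give
$$\int\varphi_j\,h_{s,w}=s^j\Psi_j(w)+O(s^{m+1})\qquad(1\le j\le m).$$
Thus the continuous maps $\Psi^s(w)=(s^{-j}\int\varphi_jh_{s,w})_{j\le m}$ converge to $\Psi$ uniformly near $w_0$.

*The derivative of $\Psi$ at $w_0$ is onto.* Suppose not. Then there is a nonconstant polynomial $p$ of degree at most $m$ such that $w\mapsto\sum_ic_i'u(\mu_i',v_i')$ is critical at $w_0$, where $u(\mu,v)=\mathbb E_{\mathcal N(\mu,v)}p$. Varying the weights shows that $u$ takes the same value at all $2k$ points $(\mu_i,v_i)$. Subtract this value from $p$. Varying the means shows that $\partial_\mu u$ vanishes at these points as well, since $c_i\ne0$. Lemma A.2 now gives $\deg p\ge4k$, a contradiction.

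By Lemma A.1, $\Psi^s$ has a zero $w_s$ for all small $s$, and $w_s\to w_0$. For small $s$ the $2k$ Gaussians in $h_{s,w_s}$ are distinct and lie in $\Theta$. Exactly $k$ of the coefficients are positive and $k$ are negative. Divide by the sum of the positive coefficients, which tends to $1$. ∎

*Proof of the lower bound in Theorem 1.3.* The signed mixture $\sum_{i=0}^Nb_i\,\mathcal N(0,1+2i)$ has Laplace transform
$$2^{1-N}e^{t^2/2}(e^{t^2}-1)^N=O(t^{4k-2}).$$
So Theorem 2.2 applies to it. ∎

Applied to the pairs of [HP15] or [MWR26], Theorem 2.2 shows that for $k\ge 2$ no $4k-3$ statistics determine even the distribution of the means, or that of the variances.

### 2.3 Lower bound in arbitrary dimension

Define the space of polynomials
$$L=\mathcal Q+t_1\mathcal Q+\dots+t_1^{N-1}\mathcal Q .$$

**Claim 2.3.** $\dim L=m_0$.

*Proof.* The following monomials form a basis, where $2\le a\le a'\le d$:
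$$t_1^j\ \ (1\le j\le N+1),\qquad t_1^jt_a\ \ (0\le j\le N),\qquad t_1^jt_at_{a'}\ \ (0\le j\le N-1).$$
There are $(N+1)d+N\binom d2$ of them. Since $D=2d+\binom d2$, this equals $ND-(N-1)d$. ∎

We now realize every element of $L$ as a limiting difference of two $k$-mixtures. Let $\xi$ be the largest root of $\mathrm{He}_N$, and let $\lambda_j=\mathrm{He}_j(\xi)/j!$. The roots of consecutive Hermite polynomials strictly interlace, so
$$\lambda_N=0,\qquad\lambda_j>0\quad(0\le j<N).\tag{3}$$
For $r=(r_1,\dots,r_N)\in\mathcal Q^N$ define
$$q_s(z)=\xi zt_1-\tfrac12z^2t_1^2+s\sum_{j=1}^Nz^jr_j\in\mathcal Q,\qquad P_r=\sum_{j=1}^N\lambda_{N-j}\,t_1^{N-j}r_j .$$
By (3), the linear map $r\mapsto P_r$ has image $L$.

Put $z_i=(i-N/2)s$, and let $F_{s,r}$ and $G_{s,r}$ be the mixtures formed by the positive and the negative terms of
$$F_{s,r}-G_{s,r}=\sum_{i=0}^Nb_i\,\gamma_{q_s(z_i)} .$$
Both lie in $\mathcal M_k$ for small $s$.

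**Lemma 2.4.** *Let $\kappa=2^{1-N}N!$. Uniformly for bounded $r$,*
$$F_{s,r}-G_{s,r}=\kappa s^{2k}[P_r]+O(s^{2k+1}\gamma^*).$$

*Proof.* Write $e^{q_s(z)}=\sum_lB_l(s)z^l$, where each $B_l$ is a polynomial in $s$ and $t$. By the generating function of the Hermite polynomials,
$$e^{q_s(z)}=\Big(\sum_l\lambda_lt_1^lz^l\Big)\Big(1+s\sum_{j=1}^Nz^jr_j+O(s^2)\Big).$$
Since $\lambda_N=0$, we get $B_N(s)=sP_r+O(s^2)$.

The $b_i$ are proportional to the coefficients of an $N$-th finite difference. Hence $\sum_ib_i(i-N/2)^l$ equals $0$ for $l<N$ and $\kappa$ for $l=N$. It also vanishes for $l=N+1$, because $N+1$ is even and $b_{N-i}=-b_i$. Therefore
$$\sum_ib_ie^{q_s(z_i)}=\kappa s^NB_N(s)+O(s^{N+2})=\kappa s^{N+1}P_r+O(s^{N+2})$$
as formal series in $s$. Apply Lemma 2.1 with $J=N+2$. ∎

*Proof of Theorem 1.4(1).* If the sketch has size less than $m_0$, Claim 2.3 gives $r$ with $P_r\ne0$ and $T(P_r)=0$. By Lemma 2.4,
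$$\mathrm{TV}(F_{s,r},G_{s,r})=\Omega(s^{2k}),\qquad\|\Phi(F_{s,r})-\Phi(G_{s,r})\|_2=O(s^{2k+1}).$$
So $\Phi$ is not stable. Now take $s$ to be a small constant times $\tau^{1/(2k+1)}$. One input is then $\tau$-accurate for both mixtures, and any output is at distance $\Omega(s^{2k})$ from one of them. ∎

*Proof of Corollary 1.5.* For $P\ne0$, the Fourier transform of $[P]$ is nonzero almost everywhere. So $\int\cos(\langle\omega,x\rangle+\beta)\,[P]\ne0$ for almost every $(\omega,\beta)$. Almost surely, then, each new statistic lowers the dimension of $L\cap\ker T$ by one, and $T$ maps $L$ onto $\mathbb R^m$.

By Lemma 2.4, the maps $r\mapsto s^{-2k}\Phi(F_{s,r}-G_{s,r})$ converge uniformly on bounded sets to the linear surjection $r\mapsto\kappa T(P_r)$. Lemma A.1 gives zeros $r^s\to0$. The first coordinates of the $2k$ means are $(\mu_0)_1+\xi z_i+O(s^2)$. These are distinct for small $s$, because $\xi>0$ when $k\ge2$. So the two mixtures are different and have the same sketch. ∎

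## 3 Upper bounds

### 3.1 Moments and histograms are stable

Let $H=L^2\big((1+\|x\|^2)^{4k+d}dx\big)$. By Cauchy–Schwarz, $\|h\|_H$ bounds, up to a constant, both $\|h\|_1$ and every moment of $h$ of degree at most $4k-2$.

**Lemma 3.1.** *Let $\Phi$ consist of all monomials of degrees $1,\dots,4k-2$. If $d=1$, it may instead consist of the indicators of $4k-2$ distinct half-lines $(-\infty,a]$. Then*
$$\|F-G\|_H=O(\|\Phi(F)-\Phi(G)\|_2)\qquad\text{for }F,G\in\mathcal M_k .$$

*Proof.* Enlarge $\Theta$ to a compact semialgebraic set of nondegenerate parameters. Let $W$ be the set of $w=(c,\theta)\in[-1,1]^{2k}\times\Theta^{2k}$ with $\sum_ic_i=0$, and put $h_w=\sum_ic_i\mathcal N(\theta_i)$. Gaussian densities extend holomorphically to nearby complex parameters, with uniform Gaussian decay. Hence $w\mapsto h_w\in H$ is analytic.

If the lemma fails, then by compactness the semianalytic set
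$$S=\{(w,\delta):w\in W,\ \|\Phi(h_w)\|_2^2<\delta\|h_w\|_H^2\}$$
has a point $(w_0,0)$ in its closure. The curve selection lemma [Łoj65] states that every point in the closure of a semianalytic set is the starting point of an analytic curve that lies in the set for small $s>0$. Along such a curve $h_{w(s)}\ne0$, so $s^{-j}h_{w(s)}\to h\ne0$ in $H$ for some integer $j\ge0$. Since $\delta(s)\to0$, we have $\Phi(h)=0$. Also $\int h=0$. Being a Taylor coefficient, $h$ is a finite sum of polynomials times Gaussian densities.

Each one-dimensional projection of $h$ is continuous and is an $L^1$ limit of combinations of $2k$ Gaussians. By (1) it has at most $4k-2$ sign changes.

In the case of monomials, each projection is orthogonal to all polynomials of degree at most $4k-2$, so it vanishes. The Fourier transform of $h$ is then zero, a contradiction.

In the case of half-lines, $h$ integrates to zero on each of $4k-1$ disjoint intervals. Being analytic and nonzero, it changes sign inside each of them, again a contradiction. ∎

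This completes the proof of Theorem 1.3. Corollary 1.2 follows, because the probabilities of $\ell$ cells amount to $\ell-1$ statistics. The lemma also shows that a mixture fitted to a seven-bin histogram of $n$ samples has its first six moments correct to $O(n^{-1/2})$ in probability. That is the input required by the one-dimensional algorithm of [HP15].

### 3.2 Compressing the moments

Let $A$ be the algebra of real polynomials in $t_1,\dots,t_d$ modulo terms of degree greater than $4k-2$, with any Euclidean norm. The truncated moment generating function of a mixture is an element $\sum_ip_ie^{q_i}$ of $A$, with $q_i\in\mathcal Q$.

*Proof of Theorem 1.4(2).* Let $m=N(D+1)-1=(2k-1)D+2(k-1)$. Define
$$X=\Big\{\big(q_1,\dots,q_N,\ \textstyle\sum_{i=1}^Nc_i(e^{q_i}-1)\big):q_i\in\mathcal Q,\ c_i\in\mathbb R\Big\},\qquad C=\{y\in A:(0,y)\in\overline X\}.$$
The set $X$ is semialgebraic of dimension at most $N(D+1)$, and $C$ is a semialgebraic cone. If $y\in C$ is nonzero, then $(0,y)\in\overline X\setminus X$. Every nonempty semialgebraic set satisfies $\dim(\overline X\setminus X)<\dim X$ [BCR98, §2.8]. Hence the unit vectors of $C$ form a set of dimension at most $m-1$.

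For a fixed unit vector $y$, the linear maps $\Lambda:A\to\mathbb R^m$ with $\Lambda y=0$ have codimension $m$. By counting dimensions, some $\Lambda$ vanishes on no unit vector of $C$.

We claim that there is $\rho>0$ such that
$$\|\Lambda y\|\ge\rho\|y\|\quad\text{whenever}\quad y=\sum_{i=0}^Nc_ie^{q_i},\quad\sum_ic_i=0,\quad\max_i\|q_i\|\le\rho .\tag{4}$$
Otherwise there is a sequence of unit vectors $y$ of this form with all $q_i\to0$ and $\Lambda y\to0$. Pass to a subsequence with $y\to y_*$. Then
$$e^{-q_0}y=\sum_{i=1}^Nc_i(e^{q_i-q_0}-1)$$
also tends to $y_*$. So $y_*$ is a unit vector of $C$ with $\Lambda y_*=0$, a contradiction.

Multiplying the data by $\sigma>0$ replaces $(\mu,\Sigma)$ by $(\sigma\mu,\sigma^2\Sigma)$. Choose $\sigma$ so small that every rescaled parameter from $\Theta$ gives $\|q\|\le\rho$. Let $\Phi(x)=\Lambda(e^{\sigma\langle t,x\rangle})$, whose entries are polynomials in $x$ of degree at most $4k-2$. By (4), $\|\Phi(F)-\Phi(G)\|$ controls every moment of $F-G$ up to that degree. Lemma 3.1 gives stability. ∎

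### 3.3 One adaptive statistic

*Proof of Proposition 1.6.* Let $p=k(D+1)-1$. The truncated moment generating functions of $k$-mixtures lie in a complex affine variety $Y\subset A\otimes\mathbb C$ of dimension at most $p$. By Noether normalization, a Zariski-generic linear map to $\mathbb C^p$ has finite fibers on $Y$. Real maps are Zariski dense, so we may choose a real one. Its coordinates are the fixed statistics.

Their values leave finitely many candidates in $A$, and some real linear functional takes distinct values on all of them. Use it as the last statistic. The surviving candidate determines the mixture by Lemma 3.1. ∎

## 4 Dimension reduction without adaptivity

In this section $\gamma=\mathcal N(0,I)$, inner products of functions are taken in $L^2(\gamma)$, and constants do not depend on $d$.

### 4.1 Entrywise recovery

*Proof of Theorem 1.7.* Let $\ell=R/2$, so that $2^{\ell-1}\le k<2^\ell$.

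*Lower bound.* For each set $S$ of $R$ coordinates, fix a partition of $S$ into pairs $(a_i,a_i')$, $i\le\ell$. For $z\in\{\pm1\}^\ell$, let $\Sigma_z$ have unit diagonal, entries $z_i/2$ at $(a_i,a_i')$ and $(a_i',a_i)$, and zeros elsewhere. Let $F_S^\pm$ be the uniform mixture of the $\mathcal N(0,\Sigma_z)$ with $\prod_iz_i=\pm1$. These two mixtures belong to $\mathcal C_{k,d}$ and are $1$-far.

Let $g_\rho$ be the density of a standard bivariate Gaussian with correlation $\rho$, divided by the density with correlation $0$. The function $g=(g_{1/2}-g_{-1/2})/2$ is odd in each variable. Since $\langle g_\rho,g_{\rho'}\rangle=1/(1-\rho\rho')$, we have $\|g\|^2=4/15$. Now
$$h_S:=\frac{F_S^+-F_S^-}{\gamma}=2\prod_{i=1}^\ell g(x_{a_i},x_{a_i'}).$$
This function is odd in each coordinate of $S$ and does not depend on the others. So the $h_S$ are mutually orthogonal, have mean zero, and satisfy $\|h_S\|^2\le2$. Bessel's inequality gives
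$$\sum_S\langle\varphi_j,h_S\rangle^2\le2\operatorname{Var}_\gamma\varphi_j\le2 .$$
Each statistic therefore separates at most $2/\tau^2$ of the $\binom dR$ pairs.

*Upper bound.* Use all monomials of degree at most $4k-2$ that involve at most $R$ variables. There are $O_k(d^R)$ of them. After division by a constant depending only on $k$, they have variance at most $1$ on $\mathcal C_{k,d}$.

Suppose $F$ and $G$ agree on these monomials. Then the same holds after both are convolved with $\gamma$. By Lemma 3.1, the convolved mixtures have the same marginals on any $R$ coordinates. Let $\nu$ be the difference of the mixing measures of $F$ and $G$, viewed as a signed measure on $\mathbb R^D$. Any $\ell$ parameter entries involve at most $R$ coordinates of $\mathbb R^d$, so the marginal of $\nu$ on these entries vanishes. Since $\nu$ has at most $2k<2^{\ell+1}$ atoms, Lemma A.3 gives $\nu=0$. Hence every $\epsilon$-far pair differs on some monomial in the sketch.

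In each dimension $d'\le2k$, the parameters of $\epsilon$-far pairs in $\mathcal C_{k,d'}$ form a finite union of compact sets. So the largest difference is at least some $\tau(k,\epsilon)>0$ in all these dimensions.

In arbitrary dimension, being $\epsilon$-far is witnessed by at most $k$ entries, one for each component of the other mixture. These entries involve at most $2k$ coordinates. Restricting to those coordinates gives the same $\tau$. ∎

### 4.2 Recovery in total variation

**Proposition 4.1.** *Suppose $\gamma$ lies in the interior of $\Theta$. If a sketch of size $m$ has covariance matrix at most $I$ under $\gamma$ and is stable with constant $K$, then $mK^4=\Omega_k(d^{4k-2})$.*

*Proof.* Let $J=4k-2$. For a unit vector $v$ put $e_v=\mathrm{He}_J(\langle v,x\rangle)/\sqrt{J!}$, so that $\langle e_v,e_{v'}\rangle=\langle v,v'\rangle^J$. Apply Lemma 2.1 with weights $b_i$ and $q_i(s)=is^2\langle v,t\rangle^2$. The leading term is a nonzero multiple of $s^Je_v\gamma$. Letting $s\to0$ in the definition of stability gives
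$$c_k\le K\|\Phi(e_v\gamma)\|_2\le K\|\Pi e_v\|.$$
Here $c_k=\frac12\mathbb E_\gamma|e_v|$, and $\Pi$ is the orthogonal projection onto the span of the centered statistics. The second inequality uses the covariance bound.

Let $M=\mathbb E\,e_v\otimes e_v$ for uniform $v$, and let $v'$ be an independent copy of $v$. Then
$$\frac{c_k^2}{K^2}\le\operatorname{tr}(\Pi M)\le\sqrt m\,\|M\|_{\mathrm{HS}}=\sqrt{m\,\mathbb E\langle v,v'\rangle^{2J}}\le\sqrt{\frac{m\,(2J-1)!!}{d^{J}}}.\qquad∎$$

## References

- [AGARD23] T. Amir, S. Gortler, I. Avni, R. Ravina, N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. NeurIPS 2023.
- [BCR98] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- [BJJM19] J. Buczyński, T. Januszkiewicz, J. Jelisiejew, M. Michałek. Constructions of $k$-regular maps using finite local schemes. *J. Eur. Math. Soc.*, 2019.
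- [CH78] F. Cohen, D. Handel. $k$-regular embeddings of the plane. *Proc. Amer. Math. Soc.*, 1978.
- [DKS17] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.
- [FP83] P. Frankl, J. Pach. On the number of sets in a null $t$-design. *European J. Combin.*, 1983.
- [GB16] K. Gandhi, Y. Borns-Weil. Moment-based learning of mixture distributions. Manuscript, 2016.
- [HP15] M. Hardt, E. Price. Tight bounds for learning a mixture of two Gaussians. STOC 2015; arXiv:1404.4997.
- [KBGP18] N. Keriven, A. Bourrier, R. Gribonval, P. Pérez. Sketching for large-scale learning of mixture models. *Information and Inference*, 2018.
- [KLNRS11] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? *SIAM J. Comput.*, 2011.
- [KMV10] A. Kalai, A. Moitra, G. Valiant. Efficiently learning mixtures of two Gaussians. STOC 2010.
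- [Łoj65] S. Łojasiewicz. *Ensembles semi-analytiques*. IHES, 1965.
- [MV10] A. Moitra, G. Valiant. Settling the polynomial learnability of mixtures of Gaussians. FOCS 2010.
- [MWR26] Minimax Wasserstein rates for Gaussian mixtures with component-specific covariances. arXiv:2612.49006.
- [NLRH26] H. Nguyen, D. Le, A. Rinaldo, N. Ho. Separation-dependent minimax rates for finite location-scale Gaussian mixtures. arXiv:2612.46005.
- [Pea94] K. Pearson. Contributions to the mathematical theory of evolution. *Phil. Trans. Roy. Soc. London A*, 1894.
- [Son02] E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.*, 2002.

## A Utility lemmas

These three facts are classical. We include proofs for completeness.

### A.1 Regular zeros survive perturbation

**Lemma A.1.** *Let $\Psi$ be a $C^1$ map to $\mathbb R^m$ that vanishes at $w_0$ and has surjective derivative there. Suppose continuous maps $\Psi^s$ converge to $\Psi$ uniformly near $w_0$ as $s\downarrow0$. Then $\Psi^s$ has a zero $w_s$ for all small $s$, with $w_s\to w_0$.*

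*Proof.* The implicit function theorem gives a continuous map $\iota$ on a small closed ball about $0$ with $\Psi(\iota(y))=y$ and $\iota(0)=w_0$. Let $\delta_s$ be the supremum of $\|y-\Psi^s(\iota(y))\|$ on this ball, so that $\delta_s\to0$. For small $s$, the map $y\mapsto y-\Psi^s(\iota(y))$ sends the closed ball of radius $\delta_s$ into itself. By Brouwer's theorem it has a fixed point $y_s$. Take $w_s=\iota(y_s)$. ∎

### A.2 Each multiple zero of a heat polynomial uses two degrees

The next argument goes back to Sturm.

**Lemma A.2.** *Let $p\ne0$ be a real polynomial and let $u(\mu,v)=\mathbb E_{\mathcal N(\mu,v)}p$. If $u=\partial_\mu u=0$ at $\ell$ distinct points, then $\deg p\ge2\ell$.*

*Proof.* We have $u(\cdot,v)=e^{v\partial^2/2}p$. This defines a polynomial for every real $v$, and its leading term does not depend on $v$. Its complex zeros therefore move continuously. Let $Z(v)$ count its real zeros with multiplicity.

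Suppose $\mu_0$ is a real zero of $u(\cdot,v_0)$ of multiplicity $j$. For some $a\ne0$, as $s\to0$,
$$s^{-j}u(\mu_0+sy,v_0-s^2)\to a\,\mathrm{He}_j(y),\qquad s^{-j}u(\mu_0+sy,v_0+s^2)\to a\,\mathrm i^{-j}\mathrm{He}_j(\mathrm iy).$$
Both limits have $j$ simple zeros. All are real for the first, and $j\bmod2$ are real for the second. By Hurwitz's theorem these account for all $j$ zeros near $\mu_0$. Under small real perturbations, simple real zeros stay real and nonreal zeros stay nonreal.

Thus $Z(v)=Z(v_0)$ for $v$ just below $v_0$. For $v$ just above $v_0$ we have $Z(v)=Z(v_0)-\sum2\lfloor j/2\rfloor$, with the sum over the real zeros at $v_0$. So $Z$ is nonincreasing, and each multiple real zero lowers it by at least two. Since $0\le Z\le\deg p$, the lemma follows. ∎

### A.3 Vanishing marginals require many atoms

This is the bound for null designs [FP83], stated for a product of real lines.

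**Lemma A.3.** *Let $\nu\ne0$ be a finitely supported signed measure on $\mathbb R^D$ whose marginal on every set of at most $\ell$ coordinates vanishes. Then $\nu$ has at least $2^{\ell+1}$ atoms.*

*Proof.* The total mass is zero, so there are at least two atoms. This proves the case $\ell=0$. For $\ell\ge1$, choose a coordinate in which two atoms differ, and split $\nu$ according to its value. There are at least two nonzero pieces. Each has vanishing marginals on every set of at most $\ell-1$ coordinates, so by induction each has at least $2^\ell$ atoms. ∎
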